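# HOW CLOSE TO DFP? SHARP CONDITIONS FOR GLOBAL CONVERGENCE IN THE RESTRICTED BROYDEN CLASS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how closely the parameters $\phi_k\in[0,1]$ of the restricted Broyden class may approach the DFP value 1 when the steplengths satisfy the Wolfe conditions. For uniformly convex $C^2$ functions of $n\ge2$ variables, the iterates converge globally if $1-\phi_k\ge c\,k^{-1/(3(n-1))}$ for some $c>0$. In every such dimension, global convergence can fail for any larger exponent. Under the same condition on $\phi_k$ the rate is Q-superlinear, provided that the Hessian is Hölder continuous at the solution and unit steps are taken when acceptable. For convex $C^2$ functions that are bounded below and have bounded Hessian, we give a condition on $\{\phi_k\}$ that is necessary and sufficient to guarantee $\liminf\|\nabla f(x_k)\|=0$. For nondecreasing parameters it reduces to $\sum(1-\phi_k)/k=\infty$.

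**Key words.** quasi-Newton methods, Broyden class, Wolfe conditions, global convergence

**AMS subject classifications.** 65K05, 90C53

## 1. Introduction

With a practical line search, the BFGS method converges on convex problems and the DFP method need not. The restricted Broyden class joins the two methods, and its convergence theory requires the updates to keep a fixed distance from DFP. In this paper we find out how much distance is needed.

To minimize $f:\mathbf R^n\to\mathbf R$, $n\ge2$, these methods start from a point $x_1$ and a positive definite matrix $B_1$ and set
$$x_{k+1}=x_k+\lambda_kd_k,\qquad d_k=-B_k^{-1}g_k,\tag{1.1}$$
$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{y_k^Ts_k}+\phi_k(s_k^TB_ks_k)v_kv_k^T.\tag{1.2}$$
Here $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$, $v_k=y_k/y_k^Ts_k-B_ks_k/s_k^TB_ks_k$ and $\phi_k\in[0,1]$. The values $\phi_k=0$ and $\phi_k=1$ give BFGS and DFP. Writing $f_k=f(x_k)$, we require the Wolfe conditions
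$$f_{k+1}\le f_k+\alpha g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge\beta g_k^Ts_k,\tag{1.3}$$
where $0<\alpha<\frac12$ and $\alpha<\beta<1$. The *strong* Wolfe conditions also require $|g_{k+1}^Ts_k|\le\beta|g_k^Ts_k|$.

Powell (1976) proved global convergence of BFGS on convex functions. Byrd, Nocedal and Yuan (1987) extended his theorem, together with superlinear convergence, to all sequences with $\sup_k\phi_k<1$. Byrd, Liu and Nocedal (1992) treated negative parameters but kept this upper bound. Liu and Han (2001) proved convergence of one particular update that can come close to DFP, and Yuan (1995) proved convergence of DFP under extra assumptions on the iterates. The recent complexity bounds of Jin, Jiang and Mokhtari (2024) and Ding, Jin, Yang and Zhou (2026) concern BFGS.

The work closest to ours is that of Liu, Wang, Wen, Yuan and Zhang (2026). They showed that DFP can fail on uniformly convex functions, and that for $n=2$ it converges if the Hessian is also locally Lipschitz. To our knowledge, the boundary between $\sup_k\phi_k<1$ and $\phi_k\equiv1$ has not been located.

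We locate it for both classes of functions considered by Byrd, Nocedal and Yuan. For uniformly convex functions the critical exponent is
$$\gamma=\frac1{3(n-1)}.$$
The iterates converge whenever
$$\liminf_{k\to\infty}k^{\gamma}(1-\phi_k)>0,\tag{1.4}$$
and they can fail to converge whenever $1-\phi_k=O(k^{-\gamma'})$ with $\gamma'>\gamma$.

For convex functions that are bounded below and have bounded Hessian, the answer does not depend on $n$. Call $\{\phi_k\}$ *exceptional* if there is an infinite sequence of indices $k_1<k_2<\cdots$ with
$$\sum_j(1-\phi_{k_j})^2<\infty\qquad\text{and}\qquad\sum_j\Big(\frac{\log k_j}{j}\Big)^2<\infty.\tag{1.5}$$
We show that $\liminf\|g_k\|=0$ is guaranteed if and only if $\{\phi_k\}$ is not exceptional. In particular, alternating between BFGS and DFP can fail.

Section 2 collects basic estimates. Global convergence under (1.4) is proved in §3, and superlinear convergence, under the usual additional hypotheses, in §4. Convex functions are treated in §5. In §6 we show that $\gamma$ cannot be increased.

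## 2. Preliminaries

Let $f$ be twice continuously differentiable with Hessian $G$, and let $D=\{x:f(x)\le f_1\}$. We use one of the following assumptions.

**Assumption 2.1.** *$D$ is convex, and $mI\preceq G(x)\preceq MI$ on $D$ for some $m,M>0$.*

**Assumption 2.2.** *$f$ is convex and bounded below, and $\|G(x)\|\le M$ on $D$.*

We suppose that $g_k\ne0$ for all $k$, since otherwise a minimizer has been found. Norms are Euclidean. We write $u\lesssim v$ for $u\le Cv$, and $u\asymp v$ when also $v\lesssim u$. Constants may depend on the problem and the starting data, but not on the iteration number. Put
$$\epsilon_k=1-\phi_k,\qquad T_k=\operatorname{Tr}B_k,\qquad q_k=g_k^TB_k^{-1}g_k,\qquad a_k=-g_k^Ts_k=\lambda_kq_k,$$
$$r_k=y_k^Ts_k/a_k\ge1-\beta,\qquad \hat g_k=g_k+y_k/r_k .$$
Note that $\hat g_k^Ts_k=0$. Within a single step we often omit $k$ and mark new values by $+$. Since $Bs=-\lambda g$, the update is
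$$B_+=B-\frac{gg^T}{q}+\phi\frac{\hat g\hat g^T}{q}+\frac{yy^T}{y^Ts}.\tag{2.1}$$
It preserves positive definiteness and satisfies $B_+s=y$.

Under either assumption $y=\bar Gs$ with $0\preceq\bar G\preceq MI$. Together with (1.3), this gives
$$\|y\|^2\le My^Ts,\qquad\|y/r\|^2\lesssim a,\qquad\sum_ka_k<\infty .\tag{2.2}$$
Taking traces in (2.1) yields
$$T_+\le T+M+\frac{\phi\|\hat g\|^2-\|g\|^2}{q},\qquad\text{where}\quad\frac{\|g\|^2}{q}\le\|B\|\le T.\tag{2.3}$$
We also use the standard identity
$$\det B_+=\frac r\lambda\,[1+\phi(\mu-1)]\det B,\qquad\mu=\frac{(y^TB^{-1}y)(s^TBs)}{(y^Ts)^2}\ge1 .\tag{2.4}$$
If $P\succeq0$ and $0<\epsilon\le1-\phi$, Young's inequality gives
$$\phi\,\hat g^TP\hat g-g^TPg\le-\frac\epsilon2\,g^TPg+\frac{3}{\epsilon r^2}\,y^TPy .\tag{2.5}$$

The first lemma is the trace and determinant argument of Powell (1976) and Byrd, Nocedal and Yuan (1987).

**Lemma 2.1.** *Under either assumption, if $a_k\lesssim\|g_k\|^2$, then $\prod_{j\le k}\lambda_j\ge c^k$ for some $c>0$ and all $k$.*

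*Proof.* By (2.2), $\|\hat g\|\lesssim\|g\|$, so (2.3) gives $T_{k+1}\le C^k$. By (2.4), $\det B_1\prod_{j\le k}[(1-\beta)/\lambda_j]\le\det B_{k+1}\le C^{nk}$. □

Under Assumption 2.1, $D$ is compact and $f$ has a unique minimizer $x_*$, with value $f_*$. Let $\theta_k$ be the angle between $-g_k$ and $s_k$, and measure the progress made by
$$\Theta_k=1+\log\frac{f_1-f_*}{f_{k+1}-f_*}.$$
Uniform convexity and Lemma 2.1 of Byrd, Nocedal and Yuan (1987) give
$$a\asymp y^Ts\asymp\|s\|^2\asymp\|y\|^2\asymp\|g\|^2\cos^2\theta,\qquad\|g\|^2\asymp f-f_*\asymp\|x-x_*\|^2.\tag{2.6}$$
Hence our Lemma 2.1 applies, and
$$\cos^2\theta_k\lesssim\Theta_k-\Theta_{k-1},\qquad\lambda_k\lesssim\|B_k\|\cos^2\theta_k .\tag{2.7}$$

## 3. Convergence on uniformly convex functions

Assumption 2.1 is in force in this section and the next. The trace reflects only the largest eigenvalue of $B_k$, whereas we shall follow the eigenvalues one at a time. While the $i$ largest are inactive, the method is in effect minimizing over a subspace of codimension $i$. Progress in that subspace limits the growth of the next eigenvalue.

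Let $\Lambda_1(k)\ge\dots\ge\Lambda_n(k)$ be the eigenvalues of $B_k$. For $\tau>0$ define
$$\rho_k(\tau)=\frac{g_k^T(B_k+\tau I)^{-1}g_k}{q_k}\in(0,1),\qquad X_k(\tau)=\rho_k(\tau)+\frac{1+\lambda_k}{\tau}.$$
By (2.1) and (2.2),
$$\pm(B_{k+1}-B_k)\preceq CX_k(\tau)\,(B_k+\tau I).\tag{3.1}$$

Fix $K\ge1$ and a number $0<\epsilon\le\min_{k\le K}\epsilon_k$. The constants below do not depend on $K$ or $\epsilon$. Set
$$\ell=\ell_K=\Theta_K+\max_{k\le K+1}\log(1+\|B_k\|),\qquad t_i=(\ell/\epsilon^2)^{n-i},\qquad\tau_i(k)=\Lambda_i(k)+t_i,$$
$$R_i=\sum_{k\le K}\rho_k(\tau_i(k)),\qquad N_i=\sum_{k\le K}\min\Big\{\frac{\lambda_k}{\tau_i(k)},\,\ell\Big\}.$$

**Lemma 3.1.** *For each $i$, $\ \epsilon^2R_i\lesssim N_i+\epsilon K/t_i+1$.*

*Proof.* Let $\sigma_i(A)$ be the $i$th elementary symmetric function of the eigenvalues of $A$. Then $\log\sigma_i$ is concave on positive definite matrices (Marcus and Lopes (1957)). Put $\Psi_k=\log[\sigma_i(B_k+t_iI)/\sigma_i(t_iI)]$, so that $0\le\Psi_k\le n\log(1+\|B_k\|)$.

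The gradient $P$ of $\log\sigma_i$ at $B_k+t_iI$ has the eigenvectors of $B_k$. An elementary symmetric function of positive numbers is comparable to its largest term, so the $j$th eigenvalue of $P$ is comparable to $1/\max\{\Lambda_j+t_i,\Lambda_i+t_i\}$. Thus $P\asymp(B_k+\tau_i(k)I)^{-1}$.

Concavity, (2.1), (2.2) and (2.5) now give
$$\Psi_{k+1}-\Psi_k+c\,\epsilon\,\rho_k(\tau_i(k))\le\frac C\epsilon\,\frac{\lambda_k}{\tau_i(k)}+\frac C{t_i}.$$
The left side is also $\lesssim\ell$, so we may replace $\lambda_k/\tau_i(k)$ by its minimum with $\ell$. Sum over $k$ and multiply by $\epsilon$. □

To measure progress in a subspace, choose a compact convex neighborhood $D'$ of $D$ on which $\frac m2I\preceq G\preceq2MI$. For $x\in D$ and $p\in\mathbf R^n$ define
$$E(x,p)=\max_{u\in D'}\,[f(x)-f(u)-p^T(x-u)]\ge0.$$
Then $E(x,0)=f(x)-f_*$, and
$$E(x,p)\le\frac{\|\nabla f(x)-p\|^2}{m},\qquad\sqrt{E(x,p+\Delta)}\le\sqrt{E(x,p)}+\frac{\|\Delta\|}{\sqrt m}.\tag{3.2}$$
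The first inequality is strong convexity. For the second, let $u_0$ attain $E=E(x,p)$. The bracket is at most $E-\frac m4\|u-u_0\|^2$ and vanishes at $u=x$, so $\|x-u_0\|\le2\sqrt{E/m}$. Subtracting $\Delta^T(x-u)$ and maximizing over $u$ gives the claim.

Finally, trying $u$ on the ray from $x$ in the direction $p-\nabla f(x)$ shows that $E(x,p)\gtrsim\min\{\|\nabla f(x)-p\|,\|\nabla f(x)-p\|^2\}$. Consequently
$$E(x,p)\le f_1-f_*\quad\Longrightarrow\quad\|\nabla f(x)-p\|^2\lesssim E(x,p).\tag{3.3}$$

**Lemma 3.2.** *There is $c_0>0$ with the following property. Let $i<n$, let $J=\{k',\dots,k''\}\subset\{1,\dots,K\}$, and let $1\le t\le\tau:=\Lambda_i(k')$. If $\sum_{k\in J}X_k(\tau)\le c_0$, then*
$$\sum_{k\in J}\frac{\lambda_k}{\Lambda_{i+1}(k)+t}\lesssim\ell+\frac{|J|}{\sqrt{t\tau}} .$$

*Proof.* Let $W$ be spanned by eigenvectors of $B_{k'}$ for its $i$ largest eigenvalues. If $c_0$ is small, (3.1) shows that $B_k+\tau I$ lies between $\frac34$ and $\frac54$ times $B_{k'}+\tau I$ for $k'\le k\le k''+1$. For these $k$,
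$$v^TB_kv\ge\tfrac\tau2\|v\|^2\quad(v\in W),\qquad h^TB_kh\le\tfrac{3\tau}2\|h\|^2\quad(h\perp W).\tag{3.4}$$
Define
$$\Phi_k=\min_{v\in W}\,[E(x_k,B_kv)+t\,v^TB_kv]\le f_1-f_* .$$

*Size of $\Phi$.* We claim that
$$h^TBh\le\min\{\tfrac32\tau,\,6\Lambda_{i+1}\}\,\|h\|^2\qquad\text{if } h\perp BW.\tag{3.5}$$
Such an $h$ minimizes the quadratic form of $B$ on $h+W$, so (3.4) gives the first bound. This implies the second unless $\Lambda_{i+1}<\tau/4$.

In that case take $h\ne0$. The space $W+\mathbf Rh$ has dimension $i+1$, so it contains a nonzero vector $v+\kappa h$ with
$$v^TBv+\kappa^2h^TBh\le\Lambda_{i+1}\|v+\kappa h\|^2\le2\Lambda_{i+1}(\|v\|^2+\kappa^2\|h\|^2).$$
By (3.4), $\kappa\ne0$ and $h^TBh\le2\Lambda_{i+1}\|h\|^2$. This proves (3.5).

Write $\rho=\rho_k(\tau)$ and $X=X_k(\tau)$. For $v\in W$ put $b=v^TBv$ and $z=g-Bv$. By (3.4) and the Cauchy–Schwarz inequality,
$$\|v\|^2\le2b/\tau,\qquad|v^Tg|\le\sqrt{3b\rho q},\qquad b\lesssim\rho q+\|z\|^2/\tau,\tag{3.6}$$
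where the last bound uses $b=v^Tg-v^Tz$.

First choose $v$ so that $z\perp BW$. Then $\|z\|^2=g^Tz$. Applying Cauchy–Schwarz with $B$ and with $B+\tau I$, and using (3.5), gives $\|z\|^2\lesssim\min\{\Lambda_{i+1}q,\tau\rho q\}$. By (3.2) and (3.6),
$$\Phi\lesssim\min\{(\Lambda_{i+1}+t)q,\ \tau\rho q\}.\tag{3.7}$$

From now on let $v$ be a minimizer in the definition of $\Phi$. By (3.3), $\|z\|^2+tb\lesssim\Phi$. Hence (3.6) and (3.7) give $b\lesssim\rho q$ and
$$|v^Tg|\lesssim\rho q,\qquad\|v\|^2\lesssim\min\{\rho q/\tau,\ \Phi/(t\tau)\}.\tag{3.8}$$
Also $\|g\|^2\le2\|z\|^2+2\|B\|b\lesssim(1+\|B\|)\Phi$. Therefore $\log(\Phi_{k'}/\Phi_{k''+1})\lesssim\ell$.

*Decrease of $\Phi$.* Let $k\in J$. By (3.8), $|v^TBs|=\lambda|v^Tg|\lesssim\rho a$, which is at most $\alpha a/2$ if $c_0$ is small. Since $a=-z^Ts-v^TBs$, it follows from (2.6) that $\|y\|^2\asymp a\lesssim\|z\|^2\lesssim\Phi$. Moreover
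$$E(x_+,Bv)=E(x,Bv)+f_+-f-v^TBs\le E(x,Bv)-\alpha a/2 .$$

By (2.1), $B_+v=Bv+\xi g+\zeta y$, where
$$\xi=\frac{\phi\hat g^Tv-g^Tv}{q},\qquad\zeta=\frac{\phi\hat g^Tv}{rq}+\frac{y^Tv}{y^Ts}.$$
From (3.8), $|y^Tv|/q\lesssim\sqrt{\rho\lambda/\tau}\le X$. Thus $|\xi|\lesssim X$ and $|\zeta|\,\|y\|\lesssim X\|y\|+\|v\|$.

Take $v_+=v/(1+\xi)\in W$. Since $g=Bv+z$,
$$\|B_+v_+-Bv\|=\frac{\|\xi z+\zeta y\|}{1+\xi}\lesssim\big(X+(t\tau)^{-1/2}\big)\sqrt\Phi .$$
By (3.1) and (3.4), $v_+^TB_+v_+\le(1+CX)b$. Using $v_+$ as a trial vector and applying (3.2), we obtain
$$\Phi_+\le\Phi-\alpha a/2+C\big(X+(t\tau)^{-1/2}\big)\Phi .$$
Since $\log(\Phi_+/\Phi)\le\Phi_+/\Phi-1$, summation gives $\sum_Ja_k/\Phi_k\lesssim\ell+|J|/\sqrt{t\tau}$. Finally, $a/\Phi\gtrsim\lambda/(\Lambda_{i+1}+t)$ by (3.7). □

The two lemmas can be applied alternately, from the top of the spectrum to the bottom.

**Lemma 3.3.** $\ K\lesssim\Theta_K\,(\ell_K/\epsilon^2)^{n-1}$.

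*Proof.* Replacing $\epsilon$ by a fixed multiple of itself changes only the constant, so we may assume that $\epsilon$ is small. Put $Y_i=(\Theta_Kt_1+\epsilon K)/t_i\ge1$. We prove by induction that $N_i\lesssim Y_i$. For $i=1$ this follows from (2.7). Suppose it holds for some $i<n$. Then $\epsilon^2R_i\lesssim Y_i$ by Lemma 3.1.

Write $X_k=X_k(\tau_i(k))$ and fix a small $c_1\le c_0/4$. Divide $\{1,\dots,K\}$ greedily into single indices with $X_k>c_1$ and intervals on which $\sum X_k\le c_1$. The number of pieces is
$$\lesssim1+\sum_k\min\{X_k,1\}\le1+R_i+N_i+K/t_i\lesssim Y_i/\epsilon^2 .$$
A single index contributes at most $\ell$ to $N_{i+1}$. On an interval $J$ starting at $k'$, (3.1) gives $\tau_i(k)\le2\tau_i(k')$. There are two cases.

If $\Lambda_i(k')<t_i$, then $\lambda_k/\tau_{i+1}(k)\le4(t_i/t_{i+1})\lambda_k/\tau_i(k)$ on $J$. Together these intervals contribute $\lesssim(\ell/\epsilon^2)N_i$.

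Otherwise $\tau=\Lambda_i(k')\ge t_i$ satisfies $\tau_i(k)\le4\tau$, so $X_k(\tau)\le4X_k$ on $J$. By Lemma 3.2 with $t=t_{i+1}$, the interval contributes $\lesssim\ell+|J|/\sqrt{t_it_{i+1}}$.

Adding the contributions gives
$$N_{i+1}\lesssim(\ell/\epsilon^2)Y_i+\epsilon K/t_{i+1}\lesssim Y_{i+1}.$$
Thus $N_n\lesssim\Theta_Kt_1+\epsilon K$.

On the other hand, the secant equation gives $\Lambda_n(k)\le M$ for $k\ge2$, so $\tau_n(k)\lesssim1$. Also $\lambda_k\lesssim e^\ell$ by (2.7). With $c$ as in Lemma 2.1,
$$K\le\sum_{k\le K}\log(e\lambda_k/c)\lesssim\sum_{k\le K}\min\{\lambda_k,\ell\}\lesssim N_n .$$
For small $\epsilon$ the term $\epsilon K$ can be absorbed, and the lemma follows. □

**Theorem 3.1.** *Let Assumption 2.1 hold, let $B_1$ be positive definite, and let $\phi_k\in[0,1]$ satisfy (1.4). Then the iterates of (1.1)–(1.3) converge to $x_*$.*

*Proof.* After discarding finitely many iterations we have $\epsilon_k\gtrsim k^{-\gamma}$ for all $k$. Since $3\gamma(n-1)=1$, Lemma 3.3 becomes
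$$\Theta_K\,(\ell_K/K^\gamma)^{n-1}\gtrsim1 .\tag{3.9}$$
By (2.3), (2.5) and (2.7), $T_{k+1}\le(1+Ck^\gamma\cos^2\theta_k)T_k+M$. Therefore
$$\ell_K\lesssim\Theta_K+\log K+\sum_{k\le K}k^\gamma\cos^2\theta_k .\tag{3.10}$$
If $\Theta_K$ were bounded, then $\sum\cos^2\theta_k<\infty$ by (2.7), and Kronecker's lemma would give $\ell_K=o(K^\gamma)$. This contradicts (3.9). Hence $f_k\to f_*$ and $x_k\to x_*$. □

## 4. The rate of convergence

Suppose now that for some $p>0$ and all $x$ near $x_*$,
$$\|G(x)-G(x_*)\|\lesssim\|x-x_*\|^p .\tag{4.1}$$
Progress then slows the growth of the matrices, and by (3.9) slower growth forces more progress.

**Theorem 4.1.** *In addition to the hypotheses of Theorem 3.1, assume (4.1), and let $\lambda_k=1$ whenever this value satisfies (1.3). Then $x_k\to x_*$ Q-superlinearly.*

*Proof.* The method is invariant under linear changes of variables, so we may take $G(x_*)=I$. As before, assume $\epsilon_k\gtrsim k^{-\gamma}$ for all $k$. By (4.1) and (2.6),
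$$\|y_k-s_k\|\le\omega_k\|s_k\|,\qquad\omega_k=Ce^{-p\Theta_{k-1}/2}.$$
Hence $\|\hat g\|^2-\|g\|^2=-a/r+O(\omega\|g\|\|s\|)$. With $w=\|g\|^2/q$ and $b=\lambda/r=s^TBs/y^Ts$, (2.1) gives
$$T_+-T=\frac{\|y\|^2}{y^Ts}-\phi b-(1-\phi)w+O(\omega w\cos\theta).\tag{4.2}$$

We first show that $\sum\omega_k<\infty$. By (4.2), $T_{k+1}\le(1+C\omega_k^2\cos^2\theta_k/\epsilon_k)T_k+M$. Thus (3.10) holds with an extra factor $\omega_k^2$ in the sum. By (2.7), $\cos^2\theta_k\lesssim1-e^{-p(\Theta_k-\Theta_{k-1})}$, so telescoping gives
$$\sum_{k>J}\omega_k^2\cos^2\theta_k\lesssim e^{-p\Theta_J}\qquad(J\ge0).$$
Taking $K=J^2$ and splitting the sum in (3.10) at $J$, we get
$$\ell_K\lesssim\Theta_K+K^{\gamma/2}+K^\gamma e^{-p\Theta_J}.$$
Either $\Theta_K\ge K^{\gamma/2}$, or this bound and (3.9) give $\Theta_K\gtrsim\min\{K^{\gamma/2},e^{p\Theta_J}\}$. Since $\Theta_J\to\infty$, there is $J_0\ge2$ with $\Theta_{J_0}\ge2$ and
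$$\Theta_{J^2}\ge\min\{J^{\gamma/2},\Theta_J^2\}\qquad(J\ge J_0).$$
Choose $0<\nu\le\gamma/4$ with $J_0^\nu\le2$. By induction, $\Theta_J\ge J^\nu$ for $J=J_0,J_0^2,J_0^4,\dots$. By monotonicity, $\Theta_k\ge k^{\nu/2}$ for all $k\ge J_0$. Hence $\sum\omega_k<\infty$.

The rest of the argument is known (Griewank and Toint (1982)). We include a short version based on the function $\psi=T-\log\det B\gtrsim1+T$ of Byrd and Nocedal (1989). Let $\tilde b=s^TBs/\|s\|^2$, so that $\tilde b\le w$ and $|b-\tilde b|\lesssim\omega T$. From (4.2) and (2.4),
$$\psi_+-\psi=-(b-1-\log b)-(1-\phi)(w-\tilde b)-\log[1+\phi(\mu-1)]+O(\omega\psi).$$
The three subtracted terms are nonnegative. It follows that $\psi_k$ and $B_k$ are bounded and that all three terms tend to zero. In particular $b,\tilde b\to1$.

Along the steps with $\phi\le\frac12$ we have $w\to1$, so
$$\|Bs-s\|^2/\|s\|^2=w\tilde b-2\tilde b+1\to0 .$$
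Along the other steps $\mu\to1$, so
$$(y-Bs)^TB^{-1}(y-Bs)/y^Ts=\mu/b-2+b\to0 .$$
In both cases $\|(B_k-G(x_*))s_k\|=o(\|s_k\|)$. By Theorem 6.4 of Dennis and Moré (1977), this condition implies that the unit step eventually satisfies (1.3), and that convergence is Q-superlinear when it is taken. □

## 5. An exact condition for convex functions

We now work under Assumption 2.2. We need Hardy's inequality and its dual (Hardy, Littlewood and Pólya (1952), Theorems 326 and 331). They state that if $\{b_j\}$ is square summable, then so are $\{\frac1j\sum_{i\le j}b_i\}$ and $\{\sum_{i\ge j}b_i/i\}$.

**Theorem 5.1.** *Let $n\ge2$, fix $\alpha$ and $\beta$, and let $\phi_k\in[0,1]$.*

(i) *If $\{\phi_k\}$ is not exceptional, then $\liminf\|g_k\|=0$ for every run of (1.1)–(1.3) that satisfies Assumption 2.2.*

(ii) *If $\{\phi_k\}$ is exceptional, there are a convex $f\in C^\infty(\mathbf R^n)$, bounded below and with bounded Hessian, and a run satisfying the strong Wolfe conditions for which $\inf_k\|g_k\|>0$.*

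*Proof of* (i). Suppose that $\inf\|g_k\|>0$. Then Lemma 2.1 applies. By (2.2), $\|\hat g_k\|^2\le(1+\delta_k)\|g_k\|^2$, where $\delta_k=C\sqrt{a_k}$ is square summable. Put $w_k=\|g_k\|^2/q_k\le T_k$ and $S=\{k:\epsilon_k\le2\delta_k\}$. By (2.3),
$$T_{k+1}+\delta_kw_k\le T_k+M+(2\delta_k-\epsilon_k)w_k .$$
The last term is negative for $k\notin S$ and at most $2\delta_kT_k$ for $k\in S$. By induction,
$$\sum_{j\le k}\delta_jw_j\le(T_1+Mk)\prod_{j\in S,\ j\le k}(1+2\delta_j).$$

Now $\delta_jw_j\gtrsim\lambda_j/\sqrt{a_j}$. The geometric mean of $\lambda_1,\dots,\lambda_k$ is bounded away from zero, and that of $a_1,\dots,a_k$ is $O(1/k)$. So the left side is $\gtrsim k^{3/2}$, and
$$\log k\le C+4\sum_{j\in S,\ j\le k}\delta_j .$$
Thus $S$ is an infinite set $\{k_1<k_2<\cdots\}$. The first series in (1.5) converges by the definition of $S$, and the second by Hardy's inequality. Hence $\{\phi_k\}$ is exceptional.

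*Proof of* (ii). It is enough to treat $n=2$, since further variables can be given a quadratic objective and an identity block, and started at zero. We make one eigenvalue grow at the iterations $k_j$, quickly enough to cover its losses at all other iterations.

*Step 1: the parameters.* Passing to every third index preserves (1.5), so assume $k_{j+1}\ge k_j+3$. The numbers
$$\delta_j'=2\epsilon_{k_j}+12\sum_{i\ge j}\frac{\log k_{i+1}}{i^2}$$
are square summable, and $\sum_{i\le j}\delta_i'\ge12\log k_{j+1}$.

Let $S$ consist of the $k_j$ with $j\ge j_0$, where $j_0\ge2$ is such that $\delta_j'\le\frac14$ for $j\ge j_0$. Set $\delta_{k_j}=\delta_j'$ on $S$, and $\delta_k=0$ for all other $k\ge0$. Then
$$\prod_{l\le k}(1+\delta_l/2)\gtrsim k^4 .\tag{5.1}$$
We prescribe the summable sequence $a_k=k^{-2}+\delta_k^2+\delta_{k-1}^2$, and we prescribe the second component of $g_k$ to be $\zeta_k=1+\delta_{k-1}$. Put $\Delta_k=\zeta_{k+1}-\zeta_k$ and $\eta=\min\{\beta,\frac18\}$.

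*Step 2: the iterates.* Start with $x_1=0$, $g_1=(-1,1)^T$ and $B_1=\operatorname{diag}(1,\mu_0)$, where $\mu_0$ is large. Each $d_k$ will be a positive multiple of a vector $u_k=(1,\kappa_k)^T$. Let $h_k=-g_k^Tu_k>0$ and take $s_k=(a_k/h_k)u_k$. A choice of $r_k=1-\eta_k$ then determines $y_k$, whose second component is $\Delta_k$.

With $n_k=(-\kappa_k,1)^T$ we have $\hat g_k=\hat\zeta_kn_k$, where $\hat\zeta_k=\zeta_k+\Delta_k/r_k$. The sum of the first three terms of (2.1) annihilates $s_k$, so
$$B_{k+1}=\frac{y_ky_k^T}{y_k^Ts_k}+\mu_kn_kn_k^T,\qquad\mu_k\ge\mu_{k-1}+\frac{\phi_k\hat\zeta_k^2-\zeta_k^2}{q_k}.\tag{5.2}$$
The inequality comes from comparing the $(2,2)$ entries.

Omitting $k$, we have $g_+=\hat\zeta n-(\eta_k/r)y$. With $e_2=(0,1)^T$, the basis dual to $y,n$ is $s/(ra)$, $e_2-\Delta s/(ra)$. Therefore
$$d_+=\xi s-\frac{\hat\zeta}{\mu}e_2,\qquad\xi=\frac{\eta_k}r+\frac{\hat\zeta\Delta}{\mu ra},\qquad q_+=\frac{\eta_k^2a}{r}+\frac{\hat\zeta^2}{\mu},$$
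$$\kappa-\kappa_+=\frac{\hat\zeta h}{\mu\xi a},\qquad h_+=\eta_kh+\zeta_+(\kappa-\kappa_+).\tag{5.3}$$

If $k+1\notin S$, take $\eta_k=\eta$. If $k+1\in S$, then $\Delta_k=0$ and $\hat\zeta_k=1$, so $\mu_k$ does not depend on $r_k$. In this case take $\eta_k=1/(\eta\mu_ka_k)$.

We show by induction that $\mu_ka_k\ge Ak^2$, where $A$ is a large constant depending on $\eta$. When this holds at $k$, we have $\eta_k\le\eta$, $\frac12\le\hat\zeta_k\le2$ and $\xi_k>0$. The formulas above then give
$$0<\kappa_k-\kappa_{k+1}\le\eta h_k,\qquad0<h_{k+1}\le2\eta h_k .\tag{5.4}$$
They also give $q_{k+1}\le2/\mu_k$ if $k+1\in S$, and $q_{k+1}\ge\eta^2a_k$ otherwise.

For $k\in S$ we have $\zeta_k=1$ and
$$\phi_k\hat\zeta_k^2-1\ge(1-\delta_k/2)(1+\delta_k)^2-1\ge\delta_k,$$
so (5.2) gives $\mu_k\ge(1+\delta_k/2)\mu_{k-1}$. For $k\notin S$, $k\ge2$, it gives
$$\mu_k\ge\mu_{k-1}\Big(1-\frac{2}{\eta^2A(k-1)^2}\Big).$$
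Also $\mu_1\ge\mu_0-1$. By (5.1), $\mu_k\gtrsim\mu_0k^4$. A large $\mu_0$ therefore completes the induction.

*Step 3: the function values.* Put $f_1=0$ and $f_{k+1}=f_k-\frac12(1+\eta_k)a_k$. These values are bounded. Since $g_{k+1}^Ts_k=\eta_kg_k^Ts_k$, the strong Wolfe conditions hold.

We have $g_j^Tu_l=-h_j+\zeta_j(\kappa_l-\kappa_j)$. By (5.4), $g_j^Ts_l\le-a_l$ for $j\le l$, and $g_j^Ts_l\ge-2\eta a_l$ for $j>l$. For $i\neq j$ let $A_{ij}$ be the sum of the $a_l$ with $\min\{i,j\}\le l<\max\{i,j\}$. Summing over these $l$ gives
$$f_i-f_j-g_j^T(x_i-x_j)\ge A_{ij}/4 .$$

Next, $g_k=(-h_k-\zeta_k\kappa_k,\ \zeta_k)^T$. For $i<j$, (5.4) gives $\|g_i-g_j\|\lesssim4^{-i}+\delta_{i-1}+\delta_{j-1}\lesssim\sqrt{A_{ij}}$. Since $A_{ij}\ge\max\{i^{-2},j^{-2}\}$, there is $M$ such that
$$f_i-f_j-g_j^T(x_i-x_j)\ge\frac{\|g_i-g_j\|^2}{2M}+\frac1{8i^2}\qquad(i\ne j).\tag{5.5}$$
This is a strict form of the interpolation condition of Taylor, Hendrickx and Glineur (2017).

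*Step 4: the function.* Let $F$ be the supremum of a large negative constant and the affine functions $f_j+g_j^T(x-x_j)+\|g_j\|^2/(2M)$. By (5.5) and the boundedness of the $g_j$, $F$ is finite and Lipschitz. It coincides with its $i$th affine piece within distance $ci^{-2}$ of $x_i-g_i/M$.

The envelope $F_M(x)=\min_z[F(z)+\frac M2\|z-x\|^2]$ is convex and bounded below, and its gradient is bounded and Lipschitz. It equals $f_i+g_i^T(x-x_i)$ for $\|x-x_i\|<ci^{-2}$.

Take a smooth even probability density $\varphi$ supported in the unit ball, and set
$$f(x)=\int F_M(x+\chi(x)u)\,\varphi(u)\,du,\qquad\chi(x)=c'\log\big(1+e^{-x^{(1)}}\big),$$
where $x^{(1)}$ is the first coordinate. The integral $\int F_M(x+tu)\varphi(u)\,du$ is jointly convex in $(x,t)$, and for $t>0$ it is smooth and nondecreasing in $t$. Since $\chi$ is positive and convex, $f$ is smooth and convex. It is bounded below. Its Hessian is bounded because the first two derivatives of $\chi$ are bounded.

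By (5.4), $a_k/h_k\gtrsim1$, so $x_k^{(1)}\gtrsim k-1$. For small $c'$ we therefore have $\chi(x_k)<ck^{-2}$ for all $k$. Hence $f(x_k)=f_k$ and $\nabla f(x_k)=g_k$, while $\|g_k\|\ge1$. □

**Corollary 5.1.** *A nondecreasing sequence $\phi_k\in[0,1]$ guarantees $\liminf\|g_k\|=0$ under Assumption 2.2 if and only if $\sum(1-\phi_k)/k=\infty$.*

*Proof.* Let $h(u)=\epsilon_{\lceil e^u\rceil}$ for $u\ge0$. The series converges exactly when $\int_0^\infty h<\infty$.

If (1.5) holds, then
$$\int_0^\infty h\le C+\sum_i\big(2^{i/2}\epsilon_{k_{2^i}}\big)\big(2^{-i/2}\log k_{2^{i+1}}\big).$$
By monotonicity and (1.5), both factors are square summable. So the integral is finite.

Conversely, let $\int h<\infty$. Put $\tilde h(u)=h(u)+(1+u)^{-2}$, $u_1=0$ and $u_{j+1}=u_j+\tilde h(u_j)$. Then $\sum\tilde h(u_{j+1})^2\le\int\tilde h<\infty$, and $\sum(u_j/j)^2<\infty$ by Hardy's inequality. The indices $k_j=\lceil e^{u_j}\rceil+j$ satisfy (1.5). □

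For example, $\phi_k=1-1/\log(k+2)$ is safe and $\phi_k=1-1/\log^2(k+2)$ is not. Theorem 5.1 also covers irregular sequences. If all but $O(\log^2k)$ of the first $k$ updates are BFGS updates, the sequence is not exceptional. On the other hand, DFP updates at the indices $k_j=\lceil\exp(j^{1/3})\rceil+j$ can cause failure, even if every other update is BFGS.

## 6. Methods too close to DFP

Throughout this section $\phi_k\in[0,1]$ and $\epsilon_k=O(k^{-\gamma'})$ with $\gamma'>\gamma$. We construct a uniformly convex function on which the method fails.

From Liu, Wang, Wen, Yuan and Zhang (2026) we take the idea of a spiral realized by disjoint corrections to $\frac12\|x\|^2$. The new feature is a hierarchy of spirals, one for each large eigenvalue. The inner spirals use up iterations without affecting the outer eigenvalues. We first describe a limiting model, and then show that the method can follow it.

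Fix a small $\eta\in(0,\beta)$. Choose $\frac12<b<1$ and $0<b'<1-b$ such that
$$\gamma'\nu>b,\qquad\text{where}\quad\nu=1+b'+(n-2)(b'+2b).$$
This is possible because $\nu=3(n-1)/2$ at $b=b'=\frac12$. We then choose a large number $A$, and finally a large integer $j_0$. The model has stages $j\ge j_0$, and in stage $j$ we write
$$L=L_j=j^{b'},\qquad\delta=\delta_j=\frac{\pi}{2\lceil j^b\rceil},\qquad\vartheta=e^{-L}.$$
The symbol $o(\cdot)$ refers to $j\to\infty$, uniformly within the stage and in $j_0$. Hence all $o(1)$ terms are small when $j_0$ is large.

**The model.** The model carries a point $x$ and an orthonormal frame $u_1,\dots,u_n$. Its gradient is $x+e$, where $e=0$ unless specified.

A *cycle* of level $i<n$ has an angle $\omega\in\{\delta,\pi/2\}$ and a gain $Z>0$. It starts at a point $x=z+Ru_i$, where $R>0$ and $z\in\operatorname{span}(u_1,\dots,u_{i-1})$. It has three parts.

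(a) *The turn.* Put $w=\cos\omega\,u_i+\sin\omega\,u_n$, and replace $(u_i,u_n)$ by $(w,\,-\sin\omega\,u_i+\cos\omega\,u_n)$. Move the distance $(1-\eta)R\sin\omega$ along the new $u_n$, toward $p=z+R\cos\omega\,w$. If $i<n-1$ and $\omega=\delta$, also *tilt* the frame, replacing $(u_i,u_{i+1})$ by
$$(\cos\vartheta\,u_i-\sin\vartheta\,u_{i+1},\ \ \sin\vartheta\,u_i+\cos\vartheta\,u_{i+1}).$$
At the end point of the turn, set $e=(1-\eta)R\,(Zu_i-\cos\omega\,w)$, using the new $u_i$.

(b) *Line steps.* Continue along $u_n$ to $p$. If $i<n-1$, use one step. If $i=n-1$, use $\lceil L\rceil$ steps, each but the last leaving the fraction $\eta$ of the distance to $p$.

(c) If a tilt was made, run a spiral of level $i+1$ from $p$.

A *spiral* of level $i\ge2$ consists of $N$ cycles of level $i$ with angle $\delta$, followed by one with angle $\pi/2$. Here $N$ is the least integer $\ge L/\delta^2$ for which $N\delta+\pi/2$ is a multiple of $2\pi$. The cycles of a spiral share the same center $z$, and the spiral ends at $z$.

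Stage $j$ is a single cycle of level 1 with angle $\delta_j$. The first stage starts at $u_1$. We precede it by $k_0$ line steps through the points $u_1-\eta^lu_n$, $0\le l<k_0$, and count them in that stage. The fixed number $k_0\ge1$ is chosen so that $\phi_k\ge\frac12$ for $k>k_0$. Every turn is thus preceded and followed by a line step.

The number of steps in stage $j$ is at least $L(L/\delta^2)^{n-2}$ and at most a fixed power of $j$. In stages $j\ge2j_0$ we therefore have $k\gtrsim j^\nu$, and so $\epsilon_k=o(\delta)$.

**The gains.** For $i<n$ introduce numbers $h_i$, initially equal to $\exp(A(n-i)L_{j_0})$. A turn of level $i$ at iteration $k$ multiplies $h_i$ by $Z^2$ if $j<2j_0$, and by $\phi_kZ^2$ afterwards. We choose the gains as follows.

- The turn of level 1 makes $h_1=\exp(A(n-1)L_{j+1})$.
- In a spiral of level $i$, the last turn multiplies $h_i$ by $e^{-L}$. The other $N$ turns multiply it by a common factor, chosen so that the spiral ends with $h_i=\exp(A(n-i)L_{j+1})$.

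Since $L_{j+1}-L_j=o(\delta)$ and $L/N\le\delta^2$, we have $Z=1+o(\delta)$ when $\omega=\delta$. When $\omega=\pi/2$ we have $Z\asymp e^{-L/2}$. Thus at the end of every turn
$$\|e\|=o(R\sin\omega),\qquad e\perp u_n .\tag{6.1}$$
Moreover $|\log h_i-A(n-i)L|\le2L$ at all times.

Let $N_0$ be the number of turns in the stages $j<2j_0$. Define *heights* $H_i$, initially equal to $2^{N_0(n-i)}h_i$, by letting every turn of level $i$ multiply $H_i$ by $\phi_kZ^2$. Put $H_n=1$. Because $\phi_k\ge\frac12$ at turns,
$$H_i/H_{i+1}\ge e^{(A-4)L}\qquad(i<n).\tag{6.2}$$

**Lemma 6.1.** *The model points have norms in $[\frac12,2]$. There is $C_1$, independent of $A$, such that each point of stage $j$ is at distance at least $e^{-C_1L}$ from all other points. The end point of a turn is at distance $\gtrsim R\sin\omega$ from all other points.*

*Proof.* The norm of $x$ decreases along the model, and so does its distance from the center during a spiral. At level 1, $R\ge\frac12$ because $\sum\delta_j^2<\infty$ and $j_0$ is large. Entering a spiral and running through it multiplies $R$ by at least $e^{-2L}$. So always $R\ge e^{-2nL}$.

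Without the tilts, every spiral would restore the frame, as one sees by induction from level $n-1$. Each tilt changes the frame by at most $\vartheta$. Hence, during $1/\delta$ consecutive cycles of level $i$ with angle $\delta$, the vector $u_i$ rotates in a fixed plane up to an error $o(\delta)$. At level 1 the angles $\delta_j$ vary by a factor $1+o(1)$ during such a stretch, since $b<1$.

Consider one spiral, or the sequence of cycles of level 1. Let its $l$th cycle lead from $p_l$ to $p_{l+1}$, with parameters $R_l$ and $\omega_l$. If $\omega_l=\delta$ and $l'>l$, then
$$\|p_l-p_{l'}\|\ge R_l\delta/3 .$$
For $l'-l\le1/\delta$ this follows from the angle at the center. For larger $l'$ it follows from $R_{l'}\le R_l\exp(-(1-o(1))\delta/2)$. It is obvious when $p_{l'}$ is the center.

The turn of cycle $l$ ends at distance $(\eta+o(1))R_l\sin\omega_l$ from $p_{l+1}$. The later points of this cycle are within $(\eta^2+o(1))R_l\sin\omega_l$ of $p_{l+1}$. In particular, the last cycle of a spiral stays within $2\eta R_l$ of the center, whereas all earlier points are at distance at least $R_l$ from it. For small $\eta$ it follows that each point produced by cycle $l$ is at distance $\gtrsim R_l\sin\omega_l$ from the points of the other cycles and from the starting point.

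If cycle $l$ contains an inner spiral, that spiral stays within $R_l\vartheta$ of $p_{l+1}$. The only other points of the cycle are the end of its turn and the starting point of the inner spiral. Induction on the level now gives the required distances.

Finally, the line steps at level $n-1$ have lengths $\gtrsim\eta^{L+2}R\delta$, and the first $k_0$ points are at a fixed distance from the unit ball. □

Call a quantity *moderate* if its size is at most $e^{CL}$, and *negligible* if its size is at most $e^{(C-A/2)L}$, where $C$ does not depend on $A$, $j$ or $j_0$. Let $\varepsilon$ denote any negligible scalar, vector or matrix.

**Lemma 6.2.** *Let $B^0=\sum_{l<n}\mu_lv_lv_l^T$, where $\mu_l/\mu_{l+1}\ge e^{(A-5)L}$ and $\mu_n=1$. Let $v_l^\perp$ be the component of $v_l$ orthogonal to $v_1,\dots,v_{l-1}$, and suppose that $\|v_l\|$ and $1/\|v_l^\perp\|$ are moderate. If $B$ is symmetric and*
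$$(1-\varepsilon)B^0\preceq B\preceq(1+\varepsilon)B^0+e^{CL}I,$$
*then for $l<n$ the $l$th eigenvalue of $B$ is $(1+\varepsilon)\mu_l\|v_l^\perp\|^2$, with unit eigenvector $v_l^\perp/\|v_l^\perp\|+\varepsilon$.*

*Proof.* The upper bound on the eigenvalue follows by restricting $B$ to the orthogonal complement of $v_1,\dots,v_{l-1}$.

For the lower bound, the pseudoinverse of $\sum_{i\le l}\mu_iv_iv_i^T$ is $\sum_{i\le l}v_i^*v_i^{*T}/\mu_i$, where $\{v_i^*\}$ is the dual basis in the span of $v_1,\dots,v_l$. The $v_i^*$ are moderate and $\|v_l^*\|=1/\|v_l^\perp\|$. So the pseudoinverse has norm $(1+\varepsilon)/(\mu_l\|v_l^\perp\|^2)$.

The $n$th eigenvalue of $B$ is moderate. For $i<l\le n$, the $l$th eigenpair $(\Lambda_l,u_l)$ satisfies $\mu_i(v_i^Tu_l)^2\le2\Lambda_l$, so $v_i^Tu_l$ is negligible. Orthonormality and downward induction on $l$ now identify the eigenvectors. □

Denote the model points, gradients and steps by $\bar x_k$, $\bar g_k$ and $\bar s_k$. Let $\bar U_k$ be the model frame before step $k$.

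**Lemma 6.3.** *There are sequences $x_k,g_k,B_k$ satisfying (1.1) and (1.2), with $\lambda_k>0$ and $B_k\succ0$, such that $x_k-\bar x_k$ and $g_k-\bar g_k$ are negligible.*

*Proof.* Start with $g_1=\bar g_1$, and let $B_1$ have the model frame as its eigenvectors and the heights as its eigenvalues. In general let $U_k=(u_1,\dots,u_n)$ be an eigenframe of $B_k$, with eigenvalues $\Lambda_l$, and put $Q_k=U_k\bar U_k^T$. We maintain three conditions.

1. $\frac12\le\Lambda_l/H_l\le2$ for all $l$.
2. Before a line step, $\|g_k-Q_k\bar g_k\|\le e^{-(C_1+1)L}$.
3. Before a turn of level $i$,
$$g_k=Q_k\bar g_k-(\Lambda_n/\Lambda_i)\,R\cot\omega\;u_n .\tag{6.3}$$

All estimates for step $k$ will be derived from these conditions alone, so the constants do not grow during the induction.

Choose $\lambda_k$ so that $\|s_k\|=\|\bar s_k\|$. By (6.2), $s_k=Q_k\bar s_k+\varepsilon$ for both kinds of step. For a turn this holds because (6.3) makes $d_k$ a positive multiple of $-\sin\omega\,u_i+\cos\omega\,u_n+\varepsilon$.

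Give line steps the level $i=n$, and let subscripts in parentheses denote components in the frame $U_k$. The unit vector $\xi=B^{-1/2}g/\sqrt q$ has negligible components $\xi_{(l)}$ for $l\ne i$. The vectors $u_l-(\xi_{(l)}/\xi_{(i)})u_i$, $l\ne i$, therefore form a basis of $\xi^\perp$ with Gram matrix $I+\varepsilon$. Since $B-gg^T/q=B^{1/2}(I-\xi\xi^T)B^{1/2}$, this matrix lies between $1-\varepsilon$ and $1+\varepsilon$ times
$$\sum_{l\ne i}\Lambda_lv_lv_l^T,\qquad v_l=u_l-\frac{d_{(l)}}{d_{(i)}}\,u_i .\tag{6.4}$$
For $l<n$, $l\ne i$, we have $v_l=u_l+\varepsilon$.

*Line steps.* Let $g_{k+1}$ be any vector within $e^{-(C_1+1)L}$ of $Q_k\bar g_{k+1}$. By (6.1) and Lemma 6.1, $y=s+o(\|s\|)$ and $r\asymp1$. The last two terms of (2.1) are then moderate. Lemma 6.2 shows that $U_{k+1}=U_k+\varepsilon$, and that the first $n-1$ eigenvalues change by factors $1+\varepsilon$.

If the next step is a line step, take $g_{k+1}=Q_k\bar g_{k+1}$. If it is a turn, we must satisfy (6.3) at $k+1$. The right side of that equation equals $Q_k\bar g_{k+1}+\varepsilon$. It depends continuously on the trial vector $g_{k+1}$, because the eigenvalues of $B_{k+1}$ are simple. Thus it maps the ball of trial vectors into itself, and Brouwer's fixed point theorem provides a solution.

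*Turns.* Take $g_{k+1}=Q_k\bar g_{k+1}$. Then $g$, $s$ and $y$ differ negligibly from their model values multiplied by $Q_k$. In the model $r=1-\eta$ and $\hat g=z+RZ\bar u_i^{+}$, where $\bar u_i^+$ belongs to the new frame. Also $q=(1+\varepsilon)R^2/\Lambda_i$. Hence
$$\phi\,\hat g\hat g^T/q=(1+\varepsilon)\,\phi\Lambda_i\,v_iv_i^T,\qquad v_i=Q_k(z/R+Z\bar u_i^+)+\varepsilon .$$
The term $l=n$ of (6.4) and the last term of (2.1) are moderate.

Orthogonalizing $v_1,\dots,v_{n-1}$ produces the first $n-1$ columns of $Q_k\bar U_{k+1}$, up to negligible errors. To the same accuracy, the lengths $\|v_l^\perp\|$ are $Z$ for $l=i$, $\cos\vartheta$ for $l=i+1$ after a tilt, and 1 otherwise. By Lemma 6.2, $U_{k+1}=Q_k\bar U_{k+1}+\varepsilon$. For $l<n$, the ratio $\Lambda_l/H_l$ changes by a factor $1+O(\vartheta^2)+\varepsilon$.

*Conclusion.* After either kind of step, the last eigenvector is $s/\|s\|+\varepsilon$. The equation $B_+s=y=s+o(\|s\|)$ then gives $\Lambda_n=1+o(1)$. The relative errors in the other eigenvalues have a small sum over all steps, because a stage has only polynomially many steps. So the three conditions persist.

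We have shown that $Q_{k+1}-Q_k$, $g_k-Q_k\bar g_k$ and $s_k-Q_k\bar s_k$ are negligible. The sum of such errors over all subsequent steps is again negligible. Hence $Q_k$ converges, and after an orthogonal change of coordinates for the actual sequences we may assume that $Q_k\to I$. Then $g_k-\bar g_k$ and $s_k-\bar s_k$ are negligible. Finally, choose $x_1$ so that $x_k-\bar x_k\to0$. □

**Theorem 6.1.** *Let $n\ge2$, fix $\alpha$ and $\beta$, and let $\phi_k\in[0,1]$ satisfy $1-\phi_k=O(k^{-\gamma'})$ for some $\gamma'>1/(3(n-1))$. Then there are $f\in C^2(\mathbf R^n)$, with $\frac12I\preceq G(x)\preceq2I$ for all $x$, and a run of (1.1)–(1.2) satisfying the strong Wolfe conditions for which $\inf_k\|g_k\|>0$.*

*Proof.* Take the sequences of Lemma 6.3. Let $\sigma_k$ be one quarter of the distance from $\bar x_k$ to the other model points. For large $A$, Lemmas 6.1 and 6.3 and (6.1) show that the balls with centers $x_k$ and radii $\sigma_k$ are disjoint, and that $\|g_k-x_k\|=o(\sigma_k)$.

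Let $\chi$ be smooth, supported in the unit ball, and equal to 1 near 0. Define
$$f(x)=\tfrac12\|x\|^2+\sum_k\chi\Big(\frac{x-x_k}{\sigma_k}\Big)\,(g_k-x_k)^T(x-x_k).$$
The terms of the series have disjoint supports and $C^2$ norms $o(1)$. So $f\in C^2$ and $\nabla f(x_k)=g_k$. Moreover, $\sup_x\|G(x)-I\|$ is as small as we wish when $j_0$ is large.

In the model, $\|\bar s_k\|^2/(-\bar g_k^T\bar s_k)$ equals $1-\eta$ or 1. Therefore the pair
$$\Big(\frac{f_k-f_{k+1}}{a_k},\ \frac{|g_{k+1}^Ts_k|}{a_k}\Big)$$
is uniformly as close as we wish to $(\frac{1+\eta}2,\eta)$ or $(\frac12,0)$. Since $\alpha<\frac12$ and $\eta<\beta$, the strong Wolfe conditions hold. Finally, $\|g_k\|\ge\frac14$ by Lemma 6.1. □

## 7. Concluding remarks

Consider the schedules $\phi_k=1-ck^{-s}$ with $0<c\le1$ and $s\ge0$. By Theorems 3.1 and 6.1, such a schedule guarantees convergence on all uniformly convex problems in $\mathbf R^n$, $n\ge2$, exactly when $s\le1/(3(n-1))$. By Corollary 5.1, it guarantees $\liminf\|g_k\|=0$ under Assumption 2.2 exactly when $s=0$, although a logarithmic approach to DFP is still allowed there.

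The positive results depend only on the values taken by $\phi_k$, so they apply to adaptive choices as well. The counterexamples treat $\{\phi_k\}$ as given in advance. They also use the full freedom of the strong Wolfe conditions, and we make no claim about any particular line search routine.

The iterates in Theorem 5.1(ii) are unbounded, and the function in Theorem 6.1 is only shown to be $C^2$. We have not determined how the thresholds change for convex functions with bounded level sets, or for uniformly convex functions with Hölder continuous Hessian.
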